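# How Far Higher-Order Learning of Treatment Effects Can Go under an Unknown Assignment Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Causal Learning (RCL) aims to estimate the average treatment effect (ATE) with higher-order bias reduction and without extreme weights. We show that its algorithm can be doubly robust only if the propensity score is a step function. We then solve the estimation problem in the basic model of this kind. The propensity takes two values, separated by an unknown α-Hölder boundary in dimension $d$, and the outcome regressions have no smoothness. We find the minimax risk, up to constants, under every cap on the weight that one outcome may receive. With bounded weights, no estimator improves on the rate of Double/Debiased Machine Learning (DML), and for arbitrary regressions root-$N$ estimation requires $\alpha\ge d-1$. With unrestricted weights, it is possible exactly when $\alpha\ge1/\sqrt3$ for $d=2$, and when $\alpha\ge d(d-1)/(d+2)$ for $d\ge3$. Every polynomial gain over DML requires polynomially large weights, although overlap is strict.

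## 1 Introduction

Treatments in observational data are often assigned by a rule that the analyst cannot see. A lender may raise the credit line of customers whose internal score passes a threshold, and reverse a random share of these decisions for testing. A clinic may follow an unrecorded protocol with occasional departures. In such cases the propensity score jumps across an unknown surface, while the outcome may depend on the covariates in an irregular way.

The standard ATE estimator is augmented inverse propensity weighting [2], as used in DML [3]. Its bias is a product of two nuisance errors. Building on higher-order orthogonality [4], Huang, Leung, Wu and Yan [1] replace the inverse propensity by a polynomial in the treatment residual. Their RCL method pursues two goals: orthogonality of higher order than DML, and freedom from large weights. We ask how far any estimator can go toward both.

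Existing theory does not settle this. The product rate is optimal when only the accuracy of the fitted nuisances is known [5], [6], but those lower bounds do not restrict the propensity to a rule with a regular boundary. Recent improvements for black-box learners [7], [8] are stated in terms of approximation and stochastic errors and do not use this geometry. Higher-order influence functions give minimax rates for Hölder nuisances [9], [10], whereas here neither nuisance is continuous. Escanciano and Terschuur [11] characterize the variance cost of pairwise corrections to a moment, while our lower bound covers all estimators. Finally, the rates for estimating a boundary are classical, as are faster rates for integrals of a *known* function over the enclosed region [12], [13]. Our integrand is unknown and may oscillate along the boundary.

The contributions are as follows.

1. We show that the RCL algorithm can be doubly robust only for finitely valued propensities.
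2. For a two-valued propensity, we determine the minimax risk in every dimension $d\ge2$ and for every boundary smoothness, with no logarithmic gap.
3. We determine how much accuracy is lost under each cap on the weights. This shows that the two goals of [1] conflict.
4. We construct an estimator that attains the whole trade-off.

Section 2 sets up the problem. Section 3 states the main theorem and the estimator, and Section 4 analyzes them. Section 5 tabulates some rates. The longer proofs are in the appendices.

## 2 Problem Formulation and Assumptions

### 2.1 The Problem Setup

We observe $N$ i.i.d. copies of $(Y,D,Z)$. Here $Y\in[0,1]$, $D\in\{0,1\}$, and $Z=(X,V)\in[0,1]^m\times[0,1]$, with $d=m+1\ge2$. Put
$$\pi(z)=\mathbb P(D=1\mid Z=z),\qquad g^i(z)=\mathbb E[Y\mid D=i,Z=z],\qquad \theta^i=\mathbb E g^i(Z).$$
Under consistency, no interference and ignorability, the ATE is $\theta=\theta^1-\theta^0$. Fix $\alpha>0$, $L\ge1$ and $\eta\in(0,1/4]$, and let $\ell=\lceil\alpha\rceil-1$.

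**Assumption 1 (Assignment Rule).** We have $\pi(x,v)=a+(b-a)\mathbf 1\{v\le f(x)\}$, where $a\in[\eta,\frac12-\eta]$, $b\in[\frac12+\eta,1-\eta]$ and $f:[0,1]^m\to[\frac14,\frac34]$ are unknown. The partial derivatives of $f$ of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $L$.

**Assumption 2 (Covariates).** $Z$ has an unknown $L$-Lipschitz density $q$ with values in $[1/L,L]$.

**Assumption 3 (Outcome Fits).** We are given fixed functions $\hat g^0,\hat g^1$ with values in $[\frac14,\frac34]$ such that $\|g^i-\hat g^i\|_{L^s(q)}\le\epsilon$. Here $s\in[2,\infty]$ and $\epsilon\in[N^{-1/2},1]$.

The fits may come from any learner trained on separate data. When $\epsilon=1$, Assumption 3 places no restriction on $g^0,g^1$.

Constants $c,C$ and those in $\lesssim,\asymp$ depend only on $(d,\alpha,L,\eta)$, and $N$ is taken larger than such a constant. Define
$$H=\lceil N^{1/(\alpha+m)}\rceil^{-1},\qquad w=H^\alpha,\qquad \kappa=1+\frac{m}{\min(\alpha,1)}.$$
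Then $NwH^m\asymp1$, and $w\asymp N^{-\alpha/(\alpha+m)}$ is the classical $L^1$ rate for estimating $f$ [12].

### 2.2 Weights and Sensitivity

**Definition 1 (Sensitivity).** An estimator has sensitivity $M\in(0,\infty]$ if changing one outcome $Y_j$ within $[0,1]$ changes it by at most $M/N$. Let
$$\mathfrak R(M)=\inf_{\hat\theta}\sup_P\mathbb E_P|\hat\theta-\theta|,$$
where $\hat\theta$ has sensitivity $M$ and $P$ satisfies Assumptions 1–3.

Such an estimator may be nonlinear in the outcomes, and it may depend arbitrarily on the covariates and treatments.

**Example 1 (DML).** If $\hat\pi$ is fitted from covariates and treatments and takes values in $[c,1-c]$, then DML has sensitivity $1/c$.

**Example 2 (RCL).** The method of [1] multiplies outcome residuals by $A(D-\hat\pi(Z))$, where $A$ is a polynomial of degree $r\ge2$. Its coefficients depend on moments of $\nu=D-\pi(Z)$. Algorithm 1 of [1] pools these moments over $Z$, which requires $\mathbb E\nu^r\ne0$. It replaces the unobserved residuals of controls by random draws from the treated residuals. Averaged over these draws, the estimator has bounded sensitivity once its denominators are kept away from zero.

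The next result qualifies the double robustness claimed in [1] and explains our choice of model.

**Proposition 1.** *Let $\pi$ be any propensity score with values in $(0,1)$, and run Algorithm 1 of [1] with $\hat\pi=\pi$. If it is consistent for $\theta^1$ for every fixed bounded $\hat g^1$, then $\pi(Z)$ takes at most $r+1$ values almost surely. For $r=2$, this consistency holds whenever $\pi(Z)\in\{a,1-a\}$.*

*Proof.* Let $\Delta=g^1-\hat g^1$. The mean treated residual tends to $\mathbb E[\pi\Delta]/\mathbb E\pi$, and the resampling noise is $O_P(N^{-1/2})$. By the law of large numbers, the error tends to $\mathbb E[(\pi W(\pi)-1)\Delta]$, where
$$W(y)=A(1-y)+\mathbb E[(1-\pi)A(-\pi)]/\mathbb E\pi .$$
This vanishes for all bounded $\Delta$ exactly when $\pi$ is almost surely a root of $yW(y)-1$, a polynomial of degree $r+1$. For $r=2$ we have $A(y)=y^2/\mathbb E\nu^2$. If $\pi(1-\pi)$ is constant, then $W(\pi)=(1-\pi)/\pi+1=1/\pi$. ∎

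## 3 The Proposed Method

### 3.1 The Minimax Risk

Write
$$\omega(h)=\min\{h,\ \epsilon h^{1-1/s}\},\qquad S(t)=\sqrt{\frac{w}{Nt^\kappa}}.$$

**Theorem 2 (Minimax Risk).** *There is a constant $M_0\ge1$ such that, uniformly over $M\in[M_0,\infty]$, $\epsilon$, $s$ and the outcome fits,*
$$\mathfrak R(M)\asymp N^{-1/2}+\inf_{t\in(0,1]:\ t^\kappa\ge1/M}\{\omega(wt)+S(t)\}.\tag{1}$$
*The lower bound holds even if $Z$ is known to be uniform and $(a,b)$ is any known admissible pair, including $b=1-a$.*

**Corollary 3 (Arbitrary Outcome Regressions).** *If $\epsilon=1$, then*
$$\mathfrak R(M)\asymp N^{-1/2}+N^{-\frac{\alpha+m/(\kappa+2)}{\alpha+m}}+M^{-1/\kappa}N^{-\frac{\alpha}{\alpha+m}}.\tag{2}$$
*For bounded $M$, the root-$N$ rate is attainable if and only if $\alpha\ge d-1$. For $M=\infty$, it is attainable if and only if*
$$\alpha\ge\frac1{\sqrt3}\quad(d=2),\qquad\qquad \alpha\ge\frac{d(d-1)}{d+2}\quad(d\ge3).$$

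*Proof.* Here $\omega(wt)=wt$, which equals $S(t)$ at $t=(Nw)^{-1/(\kappa+2)}$. This gives (2). Its middle term is $O(N^{-1/2})$ exactly when $\alpha(\kappa+2)\ge m\kappa$. For $\alpha\le1$ this reads $3\alpha^2\ge m^2$, and for $\alpha\ge1$ it reads $\alpha(d+2)\ge d(d-1)$. ∎

For comparison with the product rate, take $s=2$ and $\delta=\sqrt w$, the $L^2$ rate for estimating $\pi$. With bounded $M$, formula (1) becomes $N^{-1/2}+\min(\epsilon\delta,\delta^2)$, which DML attains. With $M=\infty$, the choice $t=(N\epsilon^2)^{-1/(\kappa+1)}$ reduces $\epsilon\delta$ to $\epsilon\delta\,(N\epsilon^2)^{-1/(2\kappa+2)}$.

### 3.2 Construction of the Estimator

Under Assumption 1 the inverse propensity is affine in the propensity:
$$1/\pi=(a+b-\pi)/(ab).\tag{3}$$
It therefore suffices to estimate $\pi$ with small bias, even at the cost of a large variance. We do this on a separate fold, following the undersmoothing idea of Newey and Robins [14]. The variance stays manageable because the correction is concentrated near a pilot boundary, on cells that lengthen with distance from it.

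**Algorithm 1.** The input is an integer $K$ with $1\le K\le\bar K:=(Nw)^{1/(\kappa+2)}$. Split the sample into four folds of size $n=\lfloor N/4\rfloor$.

1. **Pilot boundary (fold 1).** Partition $[0,1]^m$ into cubes $Q$ of side $H$, with centers $x_Q$. On $Q$, consider the polynomials $P(x)=w\sum_{|\iota|\le\ell}c_\iota((x-x_Q)/H)^\iota$ with integer $c_\iota$ and values in $[\frac18,\frac78]$. Let $\hat f$ maximize
$$\Lambda(P)=\sum_j(2D_j-1)\mathbf 1\{X_j\in Q,\ V_j\le P(X_j)\}.$$

2. **Levels and density (fold 2).** Let $\hat a$ and $\hat b$ be the means of $D$ on $\{V>\frac34\}$ and $\{V\le\frac14\}$. Let $\hat q$ be a histogram with bin side of order $(\log N/N)^{1/(d+2)}$. Clip all three to their assumed ranges. Put $\pi_0=\hat a+(\hat b-\hat a)\mathbf 1\{v\le\hat f(x)\}$.

3. **Cells.** Divide each $Q$ into subcubes $Q'$ of side $H/\lceil K^{1/\min(\alpha,1)}\rceil$. Put $y_i=wi/(K-i)$ for $0\le i<K$. The cells are
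$$B=\{(x,v):x\in Q',\ v-\hat f(x)\in(y,y']\},$$
where $y<y'$ are consecutive points of $\{\pm y_i\}$.

4. **Correction (fold 3).** Let $R_B$ be the mean of $D_j-\pi_0(Z_j)$ over the observations in $B$, divided by $\hat p_B=1-(1-\int_B\hat q)_+^n$. Put $\tilde\pi=\pi_0+\sum_BR_B\mathbf 1_B$ and
$$W^1=\frac{\hat a+\hat b-\tilde\pi}{\hat a\hat b},\qquad W^0=\frac{1-\hat a-\hat b+\tilde\pi}{(1-\hat a)(1-\hat b)}.$$

5. **Estimate (fold 4).** Return $\hat\theta=\hat\theta^1-\hat\theta^0$, where
$$\hat\theta^i=\frac1n\sum_j\Big[\hat g^i(Z_j)+\mathbf 1\{D_j=i\}W^i(Z_j)\big(Y_j-\hat g^i(Z_j)\big)\Big].$$

Empty means are set to zero. Since $w\bar K\to0$, all cells lie in the unit cube. For $K=1$ there are no cells, and the algorithm is DML with propensity estimate $\pi_0$.

## 4 Theoretical Analysis

We use two lemmas and two propositions. The first lemma is a local form of standard boundary estimation bounds [12].

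**Lemma 4.** *Let $e=f-\hat f$ and $E_Q=w+\sup_Q|e|$. Then $\mathbb E E_Q^4\lesssim w^4$. The oscillation of $e$ on each subcube $Q'\subset Q$ is at most $CE_Q/K$.*

*Proof.* Let $T$ be the Taylor polynomial of $f$ of degree $\ell$ at $x_Q$. Rounding its coefficients gives a candidate $P^*$ with $\sup_Q|f-P^*|\lesssim w$. Suppose the integer coefficients of a candidate $P$ are at sup-distance $R$ from those of $P^*$. By equivalence of norms,
$$\sup_Q|P-P^*|\asymp Rw,\qquad \int_Q|P-P^*|\asymp R/N.$$
A summand of $\Lambda(P)-\Lambda(P^*)$ is bounded by one and has variance $O(R/N)$. Its mean is at most
$$-\frac{2\eta}{L}\int_Q|P-f|+L\int_Q|P^*-f|,$$
which is at most $-cR/N$ once $R$ exceeds a constant. Bernstein's inequality gives $\mathbb P\{\Lambda(P)\ge\Lambda(P^*)\}\le e^{-cR}$. The number of candidates at distance $R$ is polynomial in $R$, so all moments of $E_Q/w$ are bounded.

If $\alpha\le1$, then $\hat f$ is constant on $Q$ and $f$ oscillates by $O(w/K)$ on $Q'$. If $\alpha>1$, then on $Q$ we have $|\nabla(f-T)|\lesssim w/H$ and $|\nabla(T-\hat f)|\lesssim\sup_Q|T-\hat f|/H\lesssim E_Q/H$. Multiply by the side length $H/K$. ∎

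The second lemma is the core of the lower bound. It attaches a thin outcome perturbation to a random boundary, so that the data cannot tell where to look for it. Let $\Omega=[-1,1]^m\times[-1,1]$.

**Lemma 5 (Hidden Perturbation).** *For each $0<t\le1/4$ there are random functions $F$ on $[-1,1]^m$ and $u$ on $\Omega$ with the following properties, where $\sigma(x,v)=\mathbf 1\{v\le F(x)\}$.*

*(a) $F$ is supported in $[-\frac12,\frac12]^m$, $|F|\le\frac12$, and its α-Hölder norm is at most $C$. Also $|u|\le1$, and $u$ vanishes outside a set of volume $Ct$.*

*(b) $\int u=0$ and $\int u\sigma=c_*t$, for a nonrandom constant $c_*>0$.*

*(c) For every $k\ge1$ and $\phi_2,\dots,\phi_k\in\{1,\sigma,u\}$, the function*
$$I(z_1,\dots,z_k)=\mathbb E\Big[u(z_1)\prod_{j=2}^k\phi_j(z_j)\Big]$$
*satisfies $|I|\le Ct$ and $\int_{\Omega^k}|I|\le C^kt^{\kappa+1}$.*

**Proposition 6 (Upper Bound).** *Algorithm 1 has sensitivity $M_0K^\kappa$ for a constant $M_0\geq 1$, and*
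$$\big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2}\lesssim N^{-1/2}+\omega(w/K)+S(1/K).$$

**Proposition 7 (Lower Bound).** *Let $0<t\le1/4$. Then (i) $\mathfrak R(\infty)\gtrsim\min\{\omega(wt),S(t)\}$, and (ii) $\mathfrak R(M)\gtrsim\omega(wt)$ whenever $Mt^\kappa\le c_1$, for a constant $c_1>0$. Both bounds hold with $q\equiv1$ and any fixed admissible $(a,b)$.*

These three results are proved in Appendices A–C.

*Proof of Theorem 2.* Note that $\omega(ch)\ge c\,\omega(h)$ for $c\le1$.

For the upper bound, take a feasible $t$ and set
$$K=\big\lfloor\min\{1/t,\ (M/M_0)^{1/\kappa},\ \bar K\}\big\rfloor .$$
Algorithm 1 then has sensitivity $M$. Moreover $S(1/K)\le S(t)$ and $1/K\lesssim t+1/\bar K$. If $t\ge1/\bar K$, then $\omega(w/K)\lesssim\omega(wt)$. Otherwise $\omega(w/K)\lesssim w/\bar K=S(1/\bar K)\le S(t)$. Now apply Proposition 6.

For the lower bound, Le Cam's two-point method with Bernoulli outcomes and $g^1=\hat g^1\pm cN^{-1/2}$ gives $\mathfrak R(M)\gtrsim N^{-1/2}$. Let $t_*>0$ solve $\omega(wt_*)=S(t_*)$. If $t_*\ge1$, the infimum in (1) is at most $2S(1)\le2N^{-1/2}$. Otherwise it is at most $2\omega(wt_1)$, where $t_1=\max(t_*,M^{-1/\kappa})$. Apply Proposition 7(i) at $t_*/4$, or Proposition 7(ii) at a small multiple of $M^{-1/\kappa}$, to get $\mathfrak R(M)\gtrsim\omega(wt_1)$. ∎

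## 5 Numerical Illustration

The table evaluates (2) and involves no simulation. Its last column is the smallest order of $M$ at which the unrestricted minimax rate can be attained.

| $d$ | $\alpha$ | Best rate, bounded $M$ | Best rate, any $M$ | Required $M$ |
|---|---|---|---|---|
| 2 | $1/2$ | $N^{-1/3}$ | $N^{-7/15}$ | $N^{2/5}$ |
| 2 | $1/\sqrt3$ | $N^{-(\sqrt3-1)/2}$ | $N^{-1/2}$ | $N^{(\sqrt3-1)/2}$ |
| 4 | $2$ | $N^{-2/5}$ | $N^{-1/2}$ | $N^{2/5}$ |
| 10 | $2$ | $N^{-2/11}$ | $N^{-1/4}$ | $N^{15/22}$ |

## 6 Conclusions

Under a noisy assignment rule, higher-order correction can improve polynomially on DML, and Theorem 2 gives the full extent of the improvement. The price is sensitivity. For arbitrary outcome regressions, dividing the DML error by a factor $K$ requires sensitivity of order $K^\kappa$, up to the point where the minimax rate is reached. Large weights are needed even though no propensity is near zero or one.

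Our estimator uses the value of $\alpha$, and the model takes the boundary to be a graph and the covariate density to be Lipschitz. We have not treated adaptation to $\alpha$ or rougher densities.

## Appendix A: Proof of Lemma 5

Let $X_0=[-\frac14,\frac14]^m$. Fix a smooth function $0\le\chi\le1$ that equals one on $X_0$ and is supported in $[-\frac12,\frac12]^m$. Write $z_j=(x_j,v_j)$.

### A.1 The case $\alpha\le1$

Divide $X_0$ into $J^m$ equal cubes $\mathsf c$, where $J=\lfloor t^{-1/\alpha}\rfloor$. Let $\mathsf c^\circ$ be the concentric cube of half the side. Take a $CJ$-Lipschitz function $0\le\chi_{\mathsf c}\le1$ that equals one on $\mathsf c^\circ$ and vanishes off $\mathsf c$. Let $U$ be uniform on $[-\frac14,\frac14]$, and let $\xi_{\mathsf c}$ be independent random signs. With $\psi(y)=\mathbf 1\{|y|\le1\}-\mathbf 1\{1<|y|\le2\}$, put
$$F=U\chi+t\sum_{\mathsf c}\xi_{\mathsf c}\chi_{\mathsf c},\qquad u(x,v)=\sum_{\mathsf c}\xi_{\mathsf c}\mathbf 1_{\mathsf c^\circ}(x)\,\psi\Big(\frac{v-U}{t}\Big).$$
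Part (a) follows from $tJ^\alpha\le1$. For $x\in\mathsf c^\circ$ and either sign, $\int u\,dv=0$ and $\int u\sigma\,dv=t$. This gives (b).

For (c), we have $|I|\le\mathbb P(|v_1-U|\le2t)\le8t$. Also $I=0$ unless $x_1$ lies in some $\mathsf c^\circ$. Suppose it does, and that no $j\ge2$ has both $x_j\in\mathsf c$ and $|v_j-v_1|\le4t$. On the event $|v_1-U|\le2t$, no factor $\phi_j(z_j)$ then depends on $\xi_{\mathsf c}$. Averaging over this sign gives $I=0$. The remaining configurations have volume at most $C^kJ^{-m}t\lesssim C^kt^\kappa$, which proves (c).

### A.2 The case $\alpha>1$

Here $\kappa=d$. Let $U_\iota$, for $\iota\in\mathbb N_0^m$, be i.i.d. with a $C^\infty$ density $\varphi$ supported in $[-2^{-m-1},2^{-m-1}]$. On $[-\frac12,\frac12]^m$, the series $G(x)=\sum_\iota U_\iota x^\iota$ satisfies $|G|\le\frac12$, and its derivatives of each order have deterministic bounds.

Let $\beta=3d-1$. On $[-1,1]$, subtract from $\mathbf 1_{[-1,0]}$ its $L^2$ projection onto polynomials of degree below $\beta$. Rescale to sup-norm one and extend by zero. The resulting function $\psi$ has bounded variation, is orthogonal to these polynomials, and satisfies $\int_{-1}^0\psi>0$. Put
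$$F=\chi G,\qquad u(x,v)=\mathbf 1_{X_0}(x)\,\psi\Big(\frac{v-G(x)}t\Big).$$
Parts (a) and (b) are immediate. The bounded density of $U_0$ gives $|I|\le Ct$.

It remains to bound $\int|I|$. We may assume $x_1\in X_0$. For $k\ge2$, let $\varrho_j=|z_j-z_1|$ and $\varrho=\min_{j\ge2}\varrho_j$. The set $\{\varrho<4t\}$ has volume at most $C^kt^d$, so it contributes at most $C^kt^{d+1}$. Assume from now on that $\varrho\ge4t$.

*Step 1: removing constant factors.* Let $C_1$ bound the Lipschitz constant of $F$. The factor $\phi_j(z_j)$ is nonrandom on $\{u(z_1)\ne0\}$ in two cases: when $x_j\notin[-\frac12,\frac12]^m$, and when $|v_j-v_1|>C_1|x_j-x_1|+2t$. In the second case, $v_j-F(x_j)$ has the sign of $v_j-v_1$ and modulus greater than $t$.

Remove these factors, and let $\mathcal J$ index the others. For $j\in\mathcal J$ we have $|x_j-x_1|\ge c\varrho_j$, because $\varrho_j\ge4t$. We can also write $\phi_j(z_j)=h_j(G(x_j))$, where $|h_j|\le1$ and $h_j$ has total variation at most $C$.

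Set $T_1=G(x_1)-U_0$ and $T_j=G(x_j)-G(x_1)$ for $j\in\mathcal J$. None of these involves $U_0$. Integrating out $U_0$ gives
$$|I|\le\Big|\int\psi(y/t)\Phi(y)\,dy\Big|,\qquad \Phi(y)=\mathbb E\Big[\varphi(v_1-y-T_1)\prod_{j\in\mathcal J}h_j(v_1-y+T_j)\Big].$$

*Step 2: one derivative.* Through the linear terms of $G$, the variable $T_j$ has a density bounded by $C/|x_j-x_1|$. Bounded variation then gives
$$\mathbb E|h_j(y+T_j)-h_j(y'+T_j)|\le C|y-y'|/\varrho_j .$$
Thus $\Phi$ is $(Ck/\varrho)$-Lipschitz. Since $\int\psi=0$,
$$|I|\le Ck\,t\,(t/\varrho).\tag{4}$$

*Step 3: many derivatives.* Consider
$$p(x)=\prod_{j\in\mathcal J}\frac{\langle x-x_j,\ x_1-x_j\rangle}{|x_1-x_j|^2}=\sum_\iota p_\iota x^\iota .$$
It satisfies $p(x_1)=1$ and $p(x_j)=0$ for $j\in\mathcal J$. Since all $\varrho_j\le2\sqrt d$, we also have $\sum_\iota|p_\iota|\le C^k/\prod_{j=2}^k\varrho_j$.

In the integral defining $\Phi$, substitute $U_\iota-yp_\iota$ for $U_\iota$ at each of the finitely many $\iota\ne0$ with $p_\iota\ne0$. This turns $T_j$ into $T_j+y$, so the factors $h_j$ no longer depend on $y$. The variable $y$ remains only in $\varphi(v_1-T_1-yp_0)$ and in the densities $\varphi(U_\iota-yp_\iota)$.

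Differentiate $\beta$ times. In each term at most $\beta$ factors are differentiated, and the undifferentiated densities integrate to one. Hence $\|\Phi^{(\beta)}\|_\infty\le C(\sum_\iota|p_\iota|)^\beta$. By Taylor's theorem and the vanishing moments of $\psi$,
$$|I|\le C^k\,t\,\Big(t\Big/\prod_{j=2}^k\varrho_j\Big)^{\beta}.\tag{5}$$
For $k=1$, the same argument with $p=1$ gives $|I|\le Ct^{\beta+1}\le Ct^{d+1}$, which settles that case.

*Step 4: integration.* Let $j_*$ attain $\varrho$. Multiplying the power $2/3$ of (4) by the power $1/3$ of (5) gives
$$|I|\le C^k\,t\,(t/\varrho_{j_*})^{d+1/3}\prod_{j\ge2,\ j\ne j_*}\varrho_j^{-(d-1/3)}.$$
The integral of $(t/\varrho_{j_*})^{d+1/3}$ over $\{\varrho_{j_*}\ge4t\}$ is $O(t^d)$. Each remaining factor has a bounded integral over $\Omega$. Summing over $j_*$ and integrating over $z_1$ proves (c). ∎

## Appendix B: Proof of Proposition 6

*Step 1: cells and weights.* Direct calculation gives
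$$\frac wK\le y_{i+1}-y_i\le\frac{2(w+y_i)^2}{wK}.\tag{6}$$
There are $O(NwK^\kappa)$ cells, and each has volume $|B|\gtrsim1/(NK^\kappa)$. Let $p_B=1-(1-\int_Bq)^n$ be the probability that fold 3 meets $B$. Both $p_B$ and $\hat p_B$ are of order $\min(1,n|B|)$. Hence $|R_B|\lesssim K^\kappa$ and $|W^i|\lesssim K^\kappa$. The weights use no outcomes, so the sensitivity claim follows.

Let $\mathbb E_3$ denote expectation given folds 1 and 2. Since $\mathbb E_3R_B^2\le p_B/\hat p_B^2$,
$$\mathbb E\int(W^i)^2\lesssim1+\sum_B(|B|+1/n)\lesssim1+wK^\kappa .$$
The mean square of the fluctuation due to fold 4 is therefore $O(N^{-1}+S(1/K)^2)$.

*Step 2: the conditional bias.* We treat $i=1$; the other arm is identical with $1-\pi$ in place of $\pi$. Let $\Delta=g^1-\hat g^1$ and $e_0=|\hat a-a|+|\hat b-b|$, so that $\mathbb Ee_0^2\lesssim1/N$. By (3), the bias given folds 1–3 is
$$\int q\pi\Delta\,(W^1-1/\pi)=\frac1{\hat a\hat b}\int q\pi\Delta\,(\pi-\tilde\pi)+O(e_0).\tag{7}$$

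*Step 3: fluctuation due to fold 3.* This fold enters the last integral through $\sum_Bh_BR_B$, where $h_B=\int_Bq\pi\Delta=O(|B|)$. Let $n_B$ count the observations of fold 3 in $B$. Deleting one of them changes $R_B$ by at most $2/(n_B\hat p_B)$. For the binomial variable $n_B$,
$$\mathbb E_3[n_B^{-1};\,n_B\ge1]\le\min\{\mathbb E_3n_B,\ 2/\mathbb E_3n_B\}.$$
The Efron–Stein inequality therefore bounds the conditional variance by
$$\sum_B\frac{4h_B^2}{\hat p_B^2}\,\mathbb E_3[n_B^{-1};\,n_B\ge1]\lesssim\sum_B\frac{|B|}n\le\frac1n .$$

*Step 4: the remaining bias.* Let $\zeta=\mathbf 1\{v\le f(x)\}-\mathbf 1\{v\le\hat f(x)\}$. Write $\zeta_B$ for its $q$-weighted mean on $B$, and put $\gamma_B=p_B/\hat p_B$. Uniformly in $z$,
$$\pi-\mathbb E_3\tilde\pi=(b-a)\,\Xi+O(e_0),\qquad \Xi=\zeta-\sum_B\gamma_B\zeta_B\mathbf 1_B .$$
The map $y\mapsto1-(1-y)_+^n$ is concave, nondecreasing and zero at zero. So $\gamma_B$ lies between $1$ and $\int_Bq/\int_B\hat q$. It follows that $|\Xi|\le C$ and
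$$\|\Xi\|_1\le\Big\|\zeta-\sum_B\zeta_B\mathbf 1_B\Big\|_1+C\|\hat q-q\|_\infty\|\zeta\|_1 .\tag{8}$$

Bernstein's inequality and a union bound over the histogram bins give
$$\mathbb E\|\hat q-q\|_\infty^2\lesssim(\log N/N)^{2/(d+2)}\lesssim\bar K^{-2},$$
where we used $\kappa\ge d$ and $w\log N\to0$. Lemma 4 gives $\mathbb E\|\zeta\|_1^2\lesssim w^2$. By independence of the folds, the last term of (8) has mean square $O(w^2/K^2)$.

For the first term, fix $Q'\subset Q$ and use the coordinate $y=v-\hat f(x)$. Then $\zeta=\mathbf 1\{y\le e(x)\}-\mathbf 1\{y\le0\}$. This is constant on every cell whose interval misses $[\inf_{Q'}e,\sup_{Q'}e]$. By Lemma 4 and (6), the other intervals have total length at most $CE_Q/K+4E_Q^2/(wK)$. Outside the cells, $\zeta$ is nonzero on a vertical length of at most $(E_Q-wK)_+\le E_Q^2/(wK)$. Therefore
$$\Big\|\zeta-\sum_B\zeta_B\mathbf 1_B\Big\|_1\lesssim\sum_QH^m\frac{E_Q^2}{wK}.$$
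Jensen's inequality and Lemma 4 now give $\mathbb E\|\Xi\|_1^2\lesssim w^2/K^2$.

Finally, $|\Delta|\le1$, $|\Xi|\le C$ and Hölder's inequality imply $|\int q\pi\Delta\,\Xi|\lesssim\omega(\|\Xi\|_1)$. Since $y\mapsto\omega(\sqrt y)^2$ is concave, this has mean square $O(\omega(w/K)^2)$. Combining the four steps proves the proposition. ∎

## Appendix C: Proof of Proposition 7

We compare two mixtures, as in [10], [15]. Part (ii) uses a coupling argument of the kind used for privacy lower bounds [16].

*Step 1: the priors.* Let $q\equiv1$, and fix $a,b$ and a small constant $\tau>0$. Identify each block $Q\times[\frac12-\tau w,\frac12+\tau w]$ affinely with $\Omega$. Place an independent copy $(F_Q,u_Q)$ from Lemma 5 on it, so that
$$f(x)=\tfrac12+\tau wF_Q\big(2(x-x_Q)/H\big),\qquad x\in Q.$$
Because $w=H^\alpha$ and each $F_Q$ vanishes near the boundary of its cube, Assumption 1 holds for small $\tau$.

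Let $u$ equal $u_Q$ on the blocks and zero elsewhere, and put $\sigma=\mathbf 1\{v\le f(x)\}$. Controls have outcome $\hat g^0(Z)$. Treated outcomes are Bernoulli with mean
$$g^1_\pm=\hat g^1\pm\lambda u/\pi,\qquad 0<\lambda\le c\,\omega(wt)/(wt).$$
For small $c$ we have $g_\pm^1\in[\frac18,\frac78]$ and $\|g^1_\pm-\hat g^1\|_s\le C\lambda(wt)^{1/s}\le\epsilon$. Both priors thus lie in the model.

Since $1/\pi=1/a+(1/b-1/a)\sigma$, Lemma 5(b) shows that the ATE is nonrandom under each prior. Its two values satisfy
$$|\theta_+-\theta_-|\asymp\lambda wt.\tag{9}$$

*Step 2: one block.* Let $\mathbb P_\pm$ be the mixture laws of the sample. Condition on all covariates, which have the same law under both. The data in different blocks are then independent. The data outside the blocks are independent of them and have the same law under $\mathbb P_+$ and $\mathbb P_-$.

Consider a block containing $k$ observations. Each has one of three labels: control, treated with $Y=1$, or treated with $Y=0$. Given $(f,u)$, the label probabilities are
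$$1-\pi,\qquad \pi\hat g^1\pm\lambda u,\qquad \pi(1-\hat g^1)\mp\lambda u .$$
Each is at least $\eta/8$. Each is also a linear combination of $1,\sigma,u$ with coefficients that are bounded by one and do not depend on $(f,u)$.

Let $p_\pm$ be the mixture laws of the $k$ labels, and let $\Gamma=\|p_+-p_-\|_1$. For each of the $3^k$ label vectors, telescope the difference of the two likelihood products and expand. This gives at most $k3^{k-1}$ terms. The prior mean of each is bounded in modulus by $2\lambda|I|$, for a function $I$ as in Lemma 5(c) with permuted arguments. Given $k$, the covariates are independent and uniform on the block. Hence
$$\Gamma\le C^k\lambda t,\qquad \mathbb E[\Gamma\mid k]\le C^k\lambda t^{\kappa+1}.\tag{10}$$
The count $k$ is binomial with bounded mean, so $\mathbb EC^k\lesssim1$. There are $H^{-m}\asymp Nw$ blocks.

*Step 3: part (i).* In one block, $\mathrm{KL}(p_+\|p_-)\le\chi^2(p_+\|p_-)\le(8/\eta)^k\Gamma^2$. Summing over blocks and using (10),
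$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\lesssim Nw\lambda^2t^{\kappa+2}=\big(\lambda wt/S(t)\big)^2 .$$
Take $\lambda=c\min\{\omega(wt),S(t)\}/(wt)$ with $c$ small. By Pinsker's inequality, the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $\frac12$. Le Cam's inequality and (9) prove (i).

*Step 4: part (ii).* Given the covariates, the treatments have the same law under both mixtures. We can therefore couple the samples so that all covariates and treatments agree, as do the outcomes outside the blocks. Within each block, couple the outcomes maximally given the treatments. They then differ with probability $\Gamma/2$ given the covariates.

By (10), the expected number of differing outcomes is at most
$$\sum_Q\mathbb E[k\Gamma]\lesssim Nw\lambda t^{\kappa+1}.$$
Let $\hat\theta_\pm$ be the values of an estimator of sensitivity $M$ on the coupled samples. Then $\mathbb E|\hat\theta_+-\hat\theta_-|\lesssim Mw\lambda t^{\kappa+1}$. By (9) and the triangle inequality,
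$$\mathbb E|\hat\theta_+-\theta_+|+\mathbb E|\hat\theta_--\theta_-|\ge\lambda wt\,(c-CMt^\kappa).$$
Take $\lambda=c\,\omega(wt)/(wt)$ and $c_1$ small. This proves (ii). ∎
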